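# Linear Weak Learners in the Plane: Five Rates of Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the edge over random guessing that a linear classifier can guarantee under every weighting of $m$ random points in the plane, when the labels come from a fixed piecewise smooth partition. We show that exactly five orders of magnitude occur: $1$, $1/\log\log m$, $1/\log m$, $1/\log^2 m$ and $m^{-1/3}$. The last occurs precisely when the class boundary is curved somewhere, and a combinatorial test decides among the other four. The doubly logarithmic rate is attained by a union of six triangles. For a checkerboard of lines with $V\ge1$ simple crossings, the edge is asymptotic to $\pi^2/(2V\log^2 m)$.

## 1 Introduction

The training and generalization guarantees of boosting depend on the edge that the weak learner retains under every weighting of the sample [10]. Mannor and Meir [7] proved that linear classifiers have edge $\Omega(1/m)$ on any $m$ distinct points, and edge $\Omega(1/k)$ when the labels are constant on $k$ intervals of the line. They conjectured a bound polynomial in $1/k$ for $k$ convex regions in higher dimensions, and ran simulations on checkerboards cut out of a square by lines.

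On the line, then, a fixed partition always has an edge bounded away from zero. We ask what can happen in the plane. *If the partition is fixed and the sample grows, at which rates can the edge decay, and what feature of the partition selects the rate?*

Two lines of work are close to this question. The first uses geometric discrepancy. It gives sufficient conditions for a large edge [8], and it bounds the number of points that can be labelled arbitrarily at a prescribed edge [1, 5]. It does not determine the edge of a given partition.

The second asks which polygonal sets are computed exactly by a weighted vote of halfplanes. Gibson [6] settled this on compact domains when there are no multiple intersection points. Brightwell, Kenyon and Paugam-Moisy [4] found the local obstructions at such points, as well as a non-local obstruction which they called a critical cycle. These results are qualitative, and our definitions of conflicts and cycles are modelled on them.

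We determine the order of the edge for every piecewise smooth partition without cusps. Each kind of obstruction has its own rate, and no intermediate rate is possible. The least expected case is the cycle. It drives the edge to zero, but only as $1/\log\log m$.

## 2 The Edge of a Planar Problem

Let $\Omega$ be a compact convex polygon, scaled to have diameter at most one. Let $\Gamma\subset\Omega$ be a finite union of compact, embedded, regular $C^2$ arcs, which meet each other and $\partial\Omega$ only at their endpoints. We assume that there are no cusps: arcs with a common endpoint leave it in different directions. A *problem* is a locally constant function $f:\Omega\setminus\Gamma\to\{\pm1\}$ that changes sign across every arc. It is *polygonal* if all the arcs are segments. Every labelled partition into finitely many convex regions is polygonal.

The points $x_1,\dots,x_m$ are drawn independently from a distribution $D$ on $\Omega$ whose density lies between two positive constants. The *edge* is

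$$\gamma_m=\min_P\max_h\sum_{i=1}^m P_i f(x_i)h(x_i),$$

where $P$ ranges over probability vectors and $h(x)=\mathrm{sgn}(a\cdot x+b)$. Thus the best weighted error that can be guaranteed is $(1-\gamma_m)/2$. By the minimax theorem, $\gamma_m$ is also the largest margin of a vote of linear classifiers. We put $\mathrm{sgn}\,0=0$. This does not affect $\gamma_m$, since on a finite set such an $h$ is an average of two $\pm1$-valued linear classifiers.

Logarithms are natural, and $L=\log m$. Implied constants may depend on $f$ and $D$. All statements about $\gamma_m$ hold with probability tending to one.

Suppose that $f$ is polygonal. Its *lines* are those containing an arc or a side of $\Omega$. They cut $\Omega$ into convex cells. A *vertex* is a point of $\Omega$ on at least two lines. A *flag* is a pair $e=(v,\ell)$ consisting of a vertex and a line through it, and it is *inner* if $v\notin\partial\Omega$.

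Fix a unit tangent $u$ and a unit normal $n$ for each line. The *pattern* of a flag is

$$f_e(s,t)=f(v+s\tau u+t\tau^2 n),\qquad s,t\in\{\pm1\},\quad \tau>0\text{ small}.$$

It records the labels just above and just below $\ell$, on either side of $v$. For an inner flag it is one of the sixteen functions $\pm1$, $\pm s$, $\pm t$, $\pm st$, $\mathrm{sgn}(\pm1\pm s\pm t)$. For any other flag, only one or two of its values are defined.

**Definition 1**

* An *XOR flag* is an inner flag with pattern $\pm st$.
* A vertex *has sign* $\sigma$ if $f_e(s,t)=f_e(-s,-t)=\sigma$ for some inner flag $e$ at that vertex and some $s,t$.
* A line *has sign* $\sigma$ if $f_e(s,1)=-f_e(s,-1)=\sigma$ for some flag $e$ on that line and some $s$.
* A *conflict* is a vertex or a line that has both signs.
* For each inner flag, draw an arrow $v\to\ell$ if $f_e=\pm1$, and an arrow $\ell\to v$ if $f_e=\pm t$. A *cycle* is a directed cycle of these arrows.

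An XOR flag always creates a conflict, so every problem falls under exactly one of the following cases.

**Theorem 1** *Suppose that $f$ is polygonal.*

*(a) If there is no conflict and no cycle, then $\gamma_m=\Theta(1)$.*

*(b) If there is a cycle but no conflict, then $\gamma_m=\Theta(1/\log\log m)$.*

*(c) If there is a conflict but no XOR flag, then $\gamma_m=\Theta(1/\log m)$.*

*(d) If there are $N\ge1$ XOR flags, then $\gamma_m\log^2 m\to\pi^2/N$ in probability.*

*Otherwise:*

*(e) If $f$ is not polygonal, then $\gamma_m=\Theta(m^{-1/3})$.*

**Remark 1** All five cases occur. The positive class may be a halfplane for (a), two opposite quadrants for (d), and a disc for (e). For (c), take two disjoint closed rectangles that rest on the same line from opposite sides.

For (b), let $\ell_1,\ell_2,\ell_3$ bound a triangle inside $\Omega$, with corners $v_i=\ell_i\cap\ell_{i+1}$ (indices modulo 3). At each $v_i$ place two small positive triangles with apex $v_i$. They rest on the two rays of $\ell_i$, on the same side of $\ell_i$, and are so thin that $\ell_{i+1}$ passes between them. Choose their remaining sides generically, and label everything else negative. Then $\ell_i\to v_i\to\ell_{i+1}$ gives a cycle. No line has both signs. No vertex has both signs either, because near any point of $\Gamma$ the positive class lies in a halfplane bounded by a line through that point.

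**Remark 2** For the checkerboards of [7], with lines in general position and $V\ge1$ crossings inside $\Omega$, we have $N=2V$. Hence $\gamma_m\sim\pi^2/(2V\log^2m)$. In particular, the edge under arbitrary weights has no positive lower bound in terms of the number of convex regions alone. The simulations in [7] concern fixed weights and are not contradicted.

Section 3 proves the upper bounds in Theorem 1, and Section 4 proves the lower bounds.

## 3 Construction of Hard Distributions

In this section we write $h=\mathrm{sgn}\,g$, where $g(x)=a\cdot x+b$ and $|a|=1$. This includes the classifiers that are constant on $\Omega$. We first show that it suffices to construct continuous distributions.

**Lemma 1** *Fix $\epsilon>0$. If $\mu_m$ is a probability measure on $\Omega$ with density $O(m^{1-\epsilon})$, then $\gamma_m\le\sup_h\int fh\,d\mu_m+m^{-\epsilon/3}$.*

**Proof** Retain each $x_i$ independently with probability $c\,m^{\epsilon-1}(d\mu_m/dD)(x_i)$, which is at most one for a small constant $c$. The number $M$ of retained points is binomial with mean $cm^\epsilon$. Given $M$, these points are independent with law $\mu_m$. Give them equal weights. The sets $\{fh=1\}$ form a class of bounded VC dimension. By the VC inequality [11], with probability tending to one, all empirical correlations are within $O(\sqrt{\log M/M})$ of their means. ∎

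**Lemma 2** *If there is a cycle, then $\gamma_m=O(1/\log L)$.*

**Proof** The idea is to build, at each scale, a distribution on which a given classifier has correlation exactly zero, unless the scale is one of a few exceptional ones.

Let the cycle be $v_1\to\ell_1\to v_2\to\dots\to\ell_q\to v_{q+1}=v_1$. Let $\sigma_i$ be the constant pattern of $(v_i,\ell_i)$, and let $\rho_it$ be the pattern of $(v_{i+1},\ell_i)$. Consider the $4q$ discs of radius $\tau^3$ with centres $v+s\tau u+t\tau^2n$, where $s=\pm1$ and either

* $(v,\ell)=(v_i,\ell_i)$ and $t=-\sigma_i\rho_i$, or
* $(v,\ell)=(v_{i+1},\ell_i)$ and $t=-\sigma_{i+1}\rho_i$.

For $\tau$ at most a small constant $\tau_0$, these discs carry the labels $\sigma_i$ and $-\sigma_{i+1}$ respectively. Let $\nu_\tau$ be the uniform distribution on them.

Call $\tau$ *good* for $h$ if none of the $2q$ numbers $|g(v_i)|$, $|a\cdot u_{\ell_i}|$ lies in $[\tau^3,\tau^{1/2}]$. On each disc, $g$ is within $\tau^3$ of $g(v)+s\tau\,a\cdot u+t\tau^2a\cdot n$. For good $\tau$ there are therefore three possibilities.

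1. $|g(v)|>\tau^{1/2}$, and $h=\mathrm{sgn}\,g(v)$ on the disc.
2. $|g(v)|<\tau^3$ and $|a\cdot u|>\tau^{1/2}$, and $h=s\,\mathrm{sgn}(a\cdot u)$.
3. Both numbers are below $\tau^3$, and $h=t\,\mathrm{sgn}(a\cdot n)$.

If the third holds at one of the two flags on $\ell_i$, then it holds at the other. Indeed, $|g|<2\tau^3$ at the other vertex, and goodness improves this to $|g|<\tau^3$.

Put $c_i=\mathrm{sgn}\,g(v_i)$ if the first possibility holds at $v_i$, and $c_i=0$ otherwise. Put $w_i=\mathrm{sgn}(a\cdot n_{\ell_i})$ if the third holds on $\ell_i$, and $w_i=0$ otherwise. In every case, the average of $h$ over $s$ at the flag $(v_j,\ell_i)$ is $c_j+tw_i$. Hence

$$\int fh\,d\nu_\tau=\frac1{2q}\sum_{i=1}^q\big[(\sigma_ic_i-\rho_iw_i)+(\rho_iw_i-\sigma_{i+1}c_{i+1})\big]=0. \tag{1}$$

Now use the scales $\tau_j=\tau_0^{7^j}$ that exceed $m^{-1/12}$. There are $J=\Theta(\log L)$ of them. The intervals $[\tau_j^3,\tau_j^{1/2}]$ are disjoint, so at most $2q$ scales fail to be good for any given $h$. The average of the $\nu_{\tau_j}$ thus has correlation at most $2q/J$ with every $h$. Its density is $O(\sqrt m)$, so Lemma 1 applies. ∎

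**Remark 3** With probability tending to one, every disc above contains a sample point. At a good scale $h$ is constant on each disc, so (1) also holds with one sample point in place of each disc. Consequently any vote that classifies the sample correctly uses at least $J/2q=\Omega(\log\log m)$ halfplanes, whatever its weights.

**Lemma 3** *If there is a conflict, then $\gamma_m=O(1/L)$.*

**Proof** Let $\sigma$ be a uniform random sign. Let $\log r$ be uniform on $[-L/4,\log r_0]$, where $r_0$ is a small constant.

Suppose that a vertex $v$ has both signs. Then there are arcs $I_+,I_-$ of unit vectors such that $f(v\pm rw)=\sigma$ for $w\in I_\sigma$. Take $x=v\pm rw$, with a uniform sign and with $w$ uniform in $I_\sigma$. The average of $h$ over the sign is almost surely

$$\mathrm{sgn}\,g(v)\cdot I\big(r|a\cdot w|<|g(v)|\big).$$

Replacing $|a\cdot w|$ by $1$ changes the probability of this event by $O(\mathbf E\big|\log|a\cdot w|\big|/L)=O(1/L)$. After the replacement the event does not depend on $\sigma$. The correlation is therefore $O(1/L)$.

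Suppose instead that a line $\ell$ has both signs. Then there are segments $I_+,I_-\subset\ell$ such that $f(p\pm rn)=\pm\sigma$ for $p\in I_\sigma$. Take $x=p\pm rn$, with a uniform sign and with $p$ uniform in $I_\sigma$. The average of $fh$ over the sign is almost surely

$$\sigma\,\mathrm{sgn}(a\cdot n)\cdot I\big(|g(p)|<r|a\cdot n|\big).$$

Replace $|g(p)|$ by $M=\max_{\ell\cap\Omega}|g|$. If $M=0$, nothing changes. Otherwise $\mathbf P(|g(p)|<\epsilon M)=O(\epsilon)$ uniformly in the affine function $g$, so $\mathbf E\big|\log(|g(p)|/M)\big|=O(1)$. As before, the correlation is $O(1/L)$.

Both distributions have density $O(\sqrt m)$, so Lemma 1 applies. ∎

The constant in case (d) comes from the set

$$\mathcal A=\{(\xi,\zeta):\ 1,\ e^\xi,\ e^\zeta\text{ are the side lengths of a triangle}\},$$

which has area $\pi^2/2$ (Passare [9]). Indeed, the part where $1$ is the longest side has area $-\int_0^\infty\log(1-e^{-r})\,dr=\pi^2/6$. The other two parts are its images under area-preserving linear maps.

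Checking the four signs gives

$$\frac14\sum_{s,t=\pm1}st\,\mathrm{sgn}(b+sp+tq)=-\frac12\,\mathrm{sgn}(bpq)\;I\big((\log|p/b|,\log|q/b|)\in\mathcal A\big), \tag{2}$$

unless $|b|,|p|,|q|$ form a degenerate triangle. When $bpq=0$, the left side vanishes.

**Lemma 4** *If there are $N\ge1$ XOR flags, then $\gamma_m\le(\pi^2+o(1))/(NL^2)$.*

**Proof** Fix a small $\epsilon>0$. The triangle

$$\Delta=\{(\xi,\zeta):\ \xi\ge\epsilon L,\ \ \zeta\ge\xi+\epsilon L,\ \ \xi+\zeta\le(1-\epsilon)L\}$$

has area $|\Delta|=(1-4\epsilon)^2L^2/4$. Choose an XOR flag $e$, signs $s,t$ and a point $(\xi,\zeta)\in\Delta$, all uniformly. Put $x=v+se^{-\xi}u+te^{-\zeta}n$. For large $m$, the label of $x$ is $f_e(s,t)=\pm st$, and its density is at most $m^{1-\epsilon}$.

Condition on $e$. The correlation with $h$ is zero if $g(v)$, $a\cdot u$ or $a\cdot n$ vanishes. Otherwise, by (2), its absolute value is

$$\frac{|\Delta\cap(Q_e-\mathcal A)|}{2|\Delta|}\le\frac{\pi^2}{4|\Delta|},\qquad Q_e=\Big(\log\Big|\frac{a\cdot u}{g(v)}\Big|,\ \log\Big|\frac{a\cdot n}{g(v)}\Big|\Big).$$

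Since $\mathcal A$ has finite area, this quantity is $o(1/|\Delta|)$, uniformly in $h$, unless $Q_e$ lies within $\sqrt L$ of $\Delta$.

In the latter case $|g(v)|\le m^{-\epsilon/2}$ and $|a\cdot u|\le m^{-\epsilon/2}$. The line $g=0$ then passes very near $v$ and is nearly parallel to $\ell$. For large $m$, this can hold for at most one flag. The total correlation is thus at most $(\pi^2+o(1))/(4N|\Delta|)$. Apply Lemma 1 and let $\epsilon\to0$. ∎

**Lemma 5** *If $f$ is not polygonal, then $\gamma_m=O(m^{-1/3})$.*

**Proof** Near some interior point of $\Omega$, and in suitable coordinates, $\Gamma$ is a graph $y=\psi(z)$ over an interval on which $\psi''\ge c>0$. Cut this interval into $M=\lceil m^{1/3}\rceil$ equal parts $I_j$, and put

$$B_j=\{(z,y):\ z\in I_j,\ |y-\psi(z)|<M^{-2}\}.$$

The halves of $B_j$ above and below the graph have opposite labels, and each has probability $\Theta(1/m)$. So the number $Z$ of boxes with both halves occupied has mean $\Omega(M)$. Resampling one point changes $Z$ by $O(1)$, and only with probability $O(M^{-2})$. The Efron–Stein inequality gives $\mathrm{Var}\,Z=O(M)$. Hence $Z=\Omega(M)$ with probability tending to one.

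Take one oppositely labelled pair from each such box, and weight these points equally. A pair contributes zero unless the line $g=0$ meets its box. A vertical line meets at most two boxes. For any other line, the set of $z$ at which it is within $M^{-2}$ of $\psi$ consists of at most two intervals of length $O(1/M)$, by strong convexity. Every line therefore meets $O(1)$ boxes, and the correlation is $O(1/M)$. ∎

## 4 Construction of Large Margin Votes

A function $G$ has *cost* at most $K$ on a set if $G=\int h\,d\nu(h)$ there, for a signed measure $\nu$ on linear classifiers with total variation at most $K$. This is the variation with respect to halfspaces of Barron [3]. Cost is subadditive and invariant under affine changes of variable. Averaging over any weights $P$ shows that

$$fG\ge\theta\text{ on the sample}\quad\Longrightarrow\quad\gamma_m\ge\theta/K. \tag{3}$$

We begin with three standard facts.

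**Lemma 6**

*(i) If $\psi$ has bounded variation on $\mathbb R$, then $\psi(a\cdot x+b)$ has cost at most $\sup|\psi|+\mathrm{Var}\,\psi$ away from its jumps.*

*(ii) An odd function $\omega$ of the direction from a fixed point has cost at most $\mathrm{Var}\,\omega$ away from its jumps.*

*(iii) A smooth compactly supported function has finite cost on $\mathbb R^2$.*

**Proof** Parts (i) and (ii) follow from the identities

$$\psi(r)=\frac{\psi(\infty)+\psi(-\infty)}2+\frac12\int\mathrm{sgn}(r-p)\,d\psi(p),\qquad \omega(\theta)=\frac14\int_0^{2\pi}\mathrm{sgn}\sin(\theta-\alpha)\,d\omega(\alpha). \tag{4}$$

For (iii), Fourier inversion in polar coordinates gives $G(x)=\int_0^\pi G_\theta(w_\theta\cdot x)\,d\theta$. Here $w_\theta=(\cos\theta,\sin\theta)$, and $\widehat G_\theta(r)$ is a constant multiple of $|r|\widehat G(rw_\theta)$. The $G_\theta$ are uniformly bounded. The function $r|r|\widehat G(rw_\theta)$ and its derivative in $r$ are bounded in $L^2$, uniformly in $\theta$. Hence $(1+|p|)G_\theta'(p)$ is bounded in $L^2$, and $G_\theta'$ is bounded in $L^1$. Now apply (i). ∎

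Part (iii) already settles the curved case. The covering used below is analogous to the cap coverings of convex bodies [2].

**Lemma 7** *Every problem has $\gamma_m=\Omega(m^{-1/3})$.*

**Proof** Call a rectangle $Q$ *admissible* if its concentric double $2Q$ misses $\Gamma$. Then $f$ is constant on the convex set $2Q\cap\Omega$. By Lemma 6(iii) and affine invariance, there is a nonnegative function of cost $O(1)$ that equals one on $Q$ and vanishes outside $2Q$. We add such functions with the appropriate signs. By (3), it suffices to cover the sample by $O(m^{1/3})$ admissible rectangles.

Assume that $\Gamma$ is nonempty, and let $E$ be the set of endpoints of its arcs. For dyadic $r\le1$ put

$$D_r=\{x\in\Omega:\ r\le\min(\mathrm{dist}(x,\Gamma),\mathrm{dist}(x,E)^2)<2r\}.$$

Fix a small $c>0$. The set $D_r$ lies within $2\sqrt r$ of $\Gamma$. It is therefore covered by $O(r^{-1/2})$ discs $B$ of radius $c\sqrt r$, centred in $D_r$, of which only $O(1)$ come within $\sqrt{2r}$ of $E$. If $5B$ misses $\Gamma$, one admissible square covers $B$.

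Otherwise let $\ell$ be the tangent at a point $p\in\Gamma\cap5B$. The centre of $B$ is at least $\sqrt r$ from $E$, and there are no cusps, so for small $c$ the disc $5B$ meets only one arc. By $C^2$ regularity, again for small $c$:

* every point of $\Gamma\cap5B$ is within $r/10$ of $\ell$;
* every point of $\ell$ within $10c\sqrt r$ of $p$ is within $r/10$ of $\Gamma$.

Thus $D_r\cap B$ is at distance at least $0.9r$ from $\ell$. Tile the plane by rectangles of length $c\sqrt r$ along $\ell$ and width $cr$. Every tile meeting $D_r\cap B$ has its double inside $5B$ and is admissible.

There are $O(r^{-1/2})$ such tiles. If $r\le c^2$ and $B$ is not one of the $O(1)$ discs near $E$, then $D_r\cap B$ lies within $3r$ of $\ell$, and there are only $O(1)$ such tiles. So $O(r^{-1/2})$ admissible rectangles cover $D_r$.

Summing over dyadic $r\ge m^{-2/3}$ gives $O(m^{1/3})$ rectangles. The uncovered set has area $O(m^{-2/3})$, and so contains $O(m^{1/3})$ sample points. Give each of them its own small admissible square. ∎

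From now on $f$ is polygonal. Let $\Omega_m$ be the set of points of $\Omega$ at distance at least $m^{-2}$ from every line. It contains the sample with probability tending to one. For a flag $e=(v,\ell)$ we use the following functions of $x$, omitting the subscript $e$:

$$z=u\cdot(x-v),\qquad y=n\cdot(x-v),\qquad s=\mathrm{sgn}\,z,\qquad t=\mathrm{sgn}\,y.$$

We shall solve the problem at each flag and combine the solutions by a partition of unity.

Triangulate each cell by diagonals. Let $\beta_v$ be the continuous piecewise linear function that equals one at $v$ and zero at the other vertices. Then $\sum_v\beta_v=1$ and $1-\beta_v=O(|x-v|)$. Comparing values at the vertices of each triangle also shows that

$$0\le1-\sum_{v\in\ell}\beta_v=O(|y|). \tag{5}$$

The lines through $v$ cut the plane into sectors of angle less than $\pi$. Let $\eta_e$ be the following even Lipschitz function of the direction of $x-v$. It equals one on the two rays of $\ell$. In each adjacent sector it stays equal to one almost up to the bisector, and then falls linearly to zero across a narrow angle, of fixed size, centred on the bisector. It vanishes elsewhere. The $\eta_e$ at a given vertex sum to one. Both $\eta_es$ and $(\eta_e-1)t$ are odd Lipschitz functions of direction.

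Put $\lambda_e=\beta_v\eta_e$. Off the lines we have

$$\sum_e\lambda_e=1,\qquad\text{and}\qquad f(x)=f_e(s,t)\ \text{ whenever }\lambda_e(x)>0. \tag{6}$$

Moreover, $\lambda_e(x)\to0$ as $x$ approaches a point $x_0\notin\ell$ that lies on another line. Indeed, either $\beta_v(x_0)=0$, or $x_0$ lies on another line through $v$, where $\eta_e$ vanishes.

Call a function *available at cost $K$* if, for each $\epsilon>0$, it is within $\epsilon$ on $\Omega_m$ of a function of cost $O_\epsilon(K)$.

**Lemma 8**

*(i) The following are available at cost $1$: continuous functions on $\Omega$, the function $\lambda_es$, and the sum $\sum_{e\text{ on }\ell}\lambda_et$ over the flags of a line.*

*(ii) The following are available at cost $L$: continuous functions of the direction from a vertex, products $tF$ with $F$ continuous on $\Omega$, and the functions $\lambda_e$ and $\lambda_et$.*

**Proof** Continuous functions are covered by Lemma 6(iii). If $\omega$ is a continuous function of the direction from $v$, then $\beta_v\omega-\omega$ is continuous on $\Omega$. By Lemma 6(ii), $\beta_v\omega$ is therefore available at cost $1$ whenever $\omega$ is odd and Lipschitz. This covers $\lambda_es$. Next,

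$$\sum_{e\text{ on }\ell}\lambda_et=t+\sum_{e\text{ on }\ell}\beta_v(\eta_e-1)t+\Big(\sum_{v\in\ell}\beta_v-1\Big)t,$$

and the last term is continuous by (5). This proves (i).

Fix a smooth $\kappa$, compactly supported in $(0,\infty)$, with $\sum_{j\in\mathbb Z}\kappa(2^jr)=1$ for $r>0$. A smooth function $\omega$ of direction equals $\sum_j\omega\,\kappa(2^j|x-v|)$. For smooth compactly supported $\chi$, we have $t\chi(z)=\sum_jt\chi(z)\kappa(2^j|y|)$. In each sum only $O(L)$ terms are nonzero on $\Omega_m$, and all terms are affine images of one smooth compactly supported function. Both sums therefore have cost $O(L)$.

Continuous $\omega$ and $\chi$ follow by uniform approximation. A product $tF$ differs from some $t\chi(z)$ by a continuous function. Finally, $\lambda_e-\eta_e$ is continuous, and $\lambda_et=t\beta_v+\beta_v(\eta_e-1)t$. ∎

**Lemma 9** *Fix $\epsilon>0$. On the part of $\Omega_m$ where $|zy|\ge m^{-1-\epsilon}$, the function $\lambda_est$ is within $2\epsilon$ of a function of cost $(1+\epsilon)^2L^2/\pi^2+O_\epsilon(L)$.*

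**Proof** Apply (2) with $b=1$, $p=e^\xi z$ and $q=e^\zeta y$. It gives a function of cost at most $2$ which, for each $x$ and almost every $(\xi,\zeta)$, equals

$$st\cdot I\big((\xi+\log|z|,\ \zeta+\log|y|)\in\mathcal A\big).$$

Multiply by $2/\pi^2$ and integrate over the triangle

$$R=\{\xi\ge-K,\quad \zeta\ge\xi,\quad \xi+\zeta\le(1+\epsilon)L+K\}.$$

The result has cost at most $4|R|/\pi^2=((1+\epsilon)L+3K)^2/\pi^2$.

We have $|z|\le1$ and $|zy|\ge m^{-1-\epsilon}$, and $\mathcal A$ has finite area. So for a large constant $K=K(\epsilon)$, dropping the first and third constraints of $R$ changes the integral by at most $\epsilon$. What remains is $st\,\omega$, where $\omega$ is the fraction of $\mathcal A$ on which $\xi-\zeta\le\log|z/y|$.

This $\omega$ is a continuous function of direction. It equals one where $y=0$ and zero where $z=0$, as does $\eta_e$. Thus $(\eta_e-\omega)st$ is a continuous function of direction. The function $(\beta_v-1)\eta_es$ is continuous on $\Omega$. By Lemma 8(ii), the difference

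$$\lambda_est-st\,\omega=(\eta_e-\omega)st+t\cdot(\beta_v-1)\eta_es$$

is available at cost $L$. ∎

Cycles require coefficients that vary very slowly with the scale. For each flag put

$$T=\log\frac1{|x-v|},\qquad S=\log\frac1{|y|},\qquad U=S-T.$$

On $\Omega_m$ all three lie in $[0,2L]$. Note that $T$ depends only on the vertex, $S$ only on the line, and $U$ is a function of the direction from $v$. For $0<\delta\le1$ define

$$\phi(r)=\log\big(1+\delta\min(r,2L)\big)\quad(r\ge0),\qquad \phi(r)=0\quad(r<0).$$

This function is monotone, $\delta$-Lipschitz, and bounded by $O(\log L)$. Call a function *cheap* if it is within $O(\delta)$ on $\Omega_m$ of a function of cost $O(\log L)$, with constants independent of $\delta$ and $m$.

**Lemma 10** *The following functions are cheap:*

$$\beta_v\phi(T),\quad \lambda_e(\phi(S)-\phi(T)),\quad \lambda_es\phi(T),\quad \lambda_es\phi(U),\quad \lambda_et(\phi(S)-\phi(U)),\quad \sum_{e\text{ on }\ell}\lambda_et\phi(U).$$

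**Proof** The functions $t\phi(S)$, $t\phi(U)$ and $s\phi(U)$ have cost $O(\log L)$, by Lemma 6(i) and (ii). We obtain three more kinds of cheap function by averaging. Let $\theta$ be the direction of $x-v$, and let $g_\alpha(x)=|x-v|\sin(\theta-\alpha)$, which is affine in $x$.

* *The function $\phi(T)$.* Average $\phi(-\log|g_\alpha|)$ over $\alpha$. The argument of $\phi$ differs from $T$ by $-\log|\sin(\theta-\alpha)|$, which has bounded mean. The error is therefore $O(\delta)$.
* *The function $\omega\phi(T)$, for a fixed odd Lipschitz $\omega$.* In the second identity of (4), replace $\mathrm{sgn}\,g_\alpha$ by $\mathrm{sgn}(g_\alpha)\phi(-\log|g_\alpha|)$. The same error estimate applies.
* *The function $\chi(z)\phi(S)$, for a fixed Lipschitz $\chi$.* Since $|z|\le1$, we may assume that $\chi$ has compact support. Let $r_p=|x-v-pu|$. In the first identity of (4), replace $\mathrm{sgn}(z-p)$ by $\mathrm{sgn}(z-p)\phi(\log(r_p/|y|))$. This is an odd function of the direction from $v+pu$, with variation $O(\log L)$. The error is at most $\delta\int|\chi'(p)|\,|\log r_p|\,dp=O(\delta)$, because $|z-p|\le r_p\le O(1)$.

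Write $\approx$ for equality up to $O(\delta)$. We use three estimates.

* Both $\phi(T)$ and $\phi(S)-\phi(U)$ lie in $[0,\delta T]$, while $1-\beta_v=O(e^{-T})$. So their products with $1-\beta_v$ are $\approx0$.
* Both $\phi(U)$ and $\phi(S)-\phi(T)$ lie in $[0,\delta U]$, while $U=O(1)$ wherever $\eta_e\ne1$. So their products with $1-\eta_e$ are $\approx0$.
* We have $|y|\phi(S)\le\delta Se^{-S}\approx0$.

Extend $\beta_v$ to a Lipschitz function on the plane, and let $\chi(z)$ be its restriction to $\ell$. Then $\beta_v=\chi(z)+O(|y|)$. Since $\chi(0)=1$, the function $(\chi(z)-1)s$ is Lipschitz in $z$. The three estimates, together with (5) in the last line, give

$$\begin{aligned}
\beta_v\phi(T)&\approx\phi(T),\\
\lambda_e(\phi(S)-\phi(T))&\approx\chi(z)\phi(S)-\phi(T),\\
\lambda_es\phi(T)&\approx\eta_es\,\phi(T),\\
\lambda_es\phi(U)&\approx s\phi(U)+(\chi(z)-1)s\,\phi(S),\\
\lambda_et(\phi(S)-\phi(U))&\approx t\phi(S)-t\phi(U)+(\eta_e-1)t\,\phi(T),\\
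\sum_{e\text{ on }\ell}\lambda_et\phi(U)&\approx t\phi(S)-\sum_{e\text{ on }\ell}\big(t\phi(S)-t\phi(U)\big).
\end{aligned}$$

Every term on the right is cheap. ∎

**Proof of Theorem 1** The upper bounds follow from Lemmas 2–5 and from $\gamma_m\le1$. Lemma 7 completes case (e). It remains to prove the lower bounds for polygonal problems.

*Cases (c) and (d).* A flag that is not inner has at most two defined values, so its pattern can be completed to one other than $\pm st$. Every pattern other than $\pm st$ is a threshold function. For such a pattern, choose $p_e(s,t)$ affine in $s$ and $t$ with $f_ep_e\ge1$. For an XOR flag, put $p_e=f_e$. By (6), the function $G=\sum_e\lambda_ep_e$ satisfies $fG\ge1$.

The set where $|zy|<m^{-1-\epsilon}$ for some flag has area $O(Lm^{-1-\epsilon})$, so with probability tending to one it contains no sample point. By Lemmas 8 and 9, $G$ is within $O(\epsilon)$ on the sample of a function of cost

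$$N(1+\epsilon)^2L^2/\pi^2+O_\epsilon(L).$$

Now apply (3). Taking $N=0$ and a small fixed $\epsilon$ gives (c). Letting $\epsilon\to0$ when $N\ge1$ gives (d).

*Preparation for cases (a) and (b).* There is no conflict, so we may choose the normals so that no line has sign $-1$. For each interior vertex let $\sigma_v$ be its sign, chosen arbitrarily if it has none. Every inner pattern then has one of the four forms

$$\sigma_v,\qquad t,\qquad \rho_es,\qquad \mathrm{sgn}(\sigma_v+\rho_es+t),\qquad\text{where }\rho_e=\pm1. \tag{7}$$

We complete the patterns at a boundary vertex $v$ to these forms as well. At most one flag at $v$ has two defined values with the same $t$, namely the flag along a side of $\Omega$. If those two values agree, call their value $\sigma_v$ and use the first form. Otherwise choose $\sigma_v$ arbitrarily. If a flag has two different values with the same $s$, they equal $t$ by our choice of normals, and the fourth form extends them. The third form covers all remaining cases.

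Draw the arrow $v\to\ell$ for each completed constant pattern. No arrow enters a boundary vertex, so no new cycle appears.

Given $C_e,W_e\ge1$, define

$$p_e=\sigma_vC_e+A_es+W_et.$$

Here $A_e=0$ for the first two forms in (7), $A_e=\rho_e(C_e+W_e+1)$ for the third, and $A_e=\rho_e(C_e+W_e-1)$ for the fourth. For the four forms in order, we then have

$$f_ep_e\ \ge\ C_e-W_e,\qquad W_e-C_e,\qquad 1,\qquad 1. \tag{8}$$

*Case (a).* There is no cycle, so we can assign positive integers $M_v$ and $M_\ell$ that decrease strictly along arrows. Take $C_e=M_v$ and $W_e=M_\ell$. By (6) and (8), $G=\sum_e\lambda_ep_e$ satisfies $fG\ge1$. The $\lambda_e$ at a vertex sum to $\beta_v$, so $G$ is available at cost $1$ by Lemma 8(i). Now apply (3).

*Case (b).* We now let the coefficients depend on $x$:

$$\begin{aligned}
C_e&=1+\phi(T)+2\big(\phi(S)-\phi(T)\big)\,I(v\to\ell),\\
W_e&=1+\phi(U)+2\big(\phi(S)-\phi(U)\big)\,I(\ell\to v).
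\end{aligned}$$

Whichever way an arrow points, (8) and the concavity of $\phi$ on $[0,2L]$ give

$$f_ep_e\ \ge\ 2\phi(S)-\phi(T)-\phi(U)\ \ge\ 2\log\frac{1+\delta S}{1+\delta S/2}.$$

The right side is nonnegative. When $\delta S\ge1$, it is at least $2\log(4/3)>1/2$.

To handle $\delta S<1$, choose a continuous $\psi\ge0$ with $\psi(0)=0$ and $\psi(y)=1$ for $|y|\ge e^{-1/\delta}$. The function $F=f\sum_e\lambda_e\psi(y)$ does not depend on $m$. It extends continuously to $\Omega$, because each of its terms tends to zero at every line: on $\ell$ through the factor $\psi$, and elsewhere by the observation following (6).

Thus $G=F+\sum_e\lambda_ep_e$ satisfies $fG\ge1/2$ on $\Omega_m$. The terms of $G$ involving $\phi$ form a fixed linear combination of the functions in Lemma 10. Fix $\delta$ so small that they are approximated to within $1/8$, at cost $O(\log L)$. The other terms are available at cost $1$ by Lemma 8(i), and we approximate them to within $1/8$ as well. Now (3), with $\theta=1/4$, gives $\gamma_m=\Omega(1/\log L)$. ∎

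## 5 Discussion

We have determined the order of the edge of linear weak learners for every piecewise smooth planar partition without cusps. The constant edge found on the line in [7] persists exactly when the boundary is polygonal and has neither conflicts nor cycles. Every other polygonal problem loses a factor of order $\log\log m$, $\log m$ or $\log^2m$, which is slow enough for the margin bounds of [10] to remain useful. A single curved piece of boundary makes the loss polynomial.

The results are asymptotic for a fixed partition. Outside case (d), we have not determined how the constants depend on the partition. We also leave open the list of possible rates in three or more dimensions, and in particular whether it is finite for polyhedral problems.

## References

[1] N. Alon, A. Gonen, E. Hazan and S. Moran. Boosting simple learners. *TheoretiCS*, 2, 2023.

[2] I. Bárány and D.G. Larman. Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 35:274–291, 1988.

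[3] A.R. Barron. Neural net approximation. In *Proceedings of the Seventh Yale Workshop on Adaptive and Learning Systems*, 1992.

[4] G. Brightwell, C. Kenyon and H. Paugam-Moisy. Multilayer neural networks: one or two hidden layers? In *Advances in Neural Information Processing Systems 9*, pages 148–154, 1996.

[5] A. da Cunha, K.G. Larsen and L.-Y. Zou. Boosting and the expressive power of simple weak learners via the $\gamma$-VC dimension. arXiv:2610.10383, 2026.

[6] G.J. Gibson. Exact classification with two-layer neural nets. *Journal of Computer and System Sciences*, 52:349–356, 1996.

[7] S. Mannor and R. Meir. Weak learners and improved rates of convergence in boosting. In *Advances in Neural Information Processing Systems 13*, 2000.

[8] S. Mannor and R. Meir. On the existence of linear weak learners and applications to boosting. *Machine Learning*, 48, 2002.

[9] M. Passare. How to compute $\sum1/n^2$ by solving triangles. *American Mathematical Monthly*, 115:745–752, 2008.

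[10] R.E. Schapire, Y. Freund, P. Bartlett and W.S. Lee. Boosting the margin: a new explanation for the effectiveness of voting methods. *The Annals of Statistics*, 26(5):1651–1686, 1998.

[11] V.N. Vapnik. *Estimation of Dependences Based on Empirical Data*. Springer Verlag, New York, 1982.
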